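\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Ri{\mathbb{R}\cup\{+\infty\}}
\def\pa{\partial}
\def\e{\varepsilon}
\def\dom{\operatorname{dom}}
\def\osc{\operatorname{osc}}
\def\diam{\operatorname{diam}}
\def\cf{\operatorname{cf}}
\def\cco{\overline{\operatorname{co}}\,}

\title{The Clarke-Ledyaev inequality and differentiability of Lipschitz functions on weak Asplund spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Dini-Hadamard subdifferential is feasible on every weak Asplund space, so that the Clarke-Ledyaev inequality holds there with Dini-Hadamard subgradients. We also prove that every real-valued locally Lipschitz function on a weak Asplund space is G\^ateaux differentiable on a dense set. No smooth norm or bump function is assumed. Both results rest on a new property of these spaces: every minimal weak$^*$ usco from a complete metric space into the dual ball is single-valued at some point.
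\end{abstract}

\section{Introduction}

This paper shows that generic G\^ateaux differentiability of convex functions is enough to produce subgradients and derivatives of nonconvex functions.

Hamamdjiev, Ivanov and Zlateva \cite{HIZ} proved a primal form of the Clarke-Ledyaev inequality \cite{CL} in an arbitrary Banach space, in terms of a multidirectional derivative. They deduced the dual form for every \emph{feasible} subdifferential, see also \cite{HI}. Their derivative determines a subdifferential of its own, that of Dini and Hadamard. This one is not feasible on all spaces: applied to concave functions, its feasibility forces continuous convex functions to be densely G\^ateaux differentiable.

The study of spaces with enough Dini-Hadamard subgradients goes back to Ioffe \cite{Ioffe}. The classical positive cases are spaces with a G\^ateaux smooth norm \cite{BP} or Lipschitz bump function \cite{DGZ}, and Asplund spaces \cite{Fa89}. For Lipschitz functions, Preiss \cite{Pr} obtained points of differentiability on Asplund spaces and on spaces with a G\^ateaux smooth norm. All these spaces are weak Asplund, see \cite{Fabook}. We prove both conclusions for all weak Asplund spaces. To our knowledge, neither was known in this generality.

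Throughout, $X$ is a real Banach space with closed unit ball $B_X$, and $B(x;r):=x+rB_X$. For $A\subset X$ we put $A_\e:=A+\e B_X$, and $[a,A]$ is the union of the segments joining $a$ to points of $A$. The derivative used in \cite{HIZ} is
$$
f^-(x;A):=\liminf_{t\downarrow0}\frac{\inf f(x+tA)-f(x)}{t},\qquad x\in\dom f.
$$
The \emph{Dini-Hadamard subdifferential} $\pa^-f(x)$ is empty for $x\notin\dom f$. Otherwise it consists of those $p\in X^*$ for which
$$
\liminf_{t\downarrow0,\ u\to v}\frac{f(x+tu)-f(x)}{t}\ge p(v),\quad\forall v\in X.
$$
Equivalently, $f^-(x;A)\ge\inf p(A)$ for all non-empty compact convex sets $A$.

We recall the axioms of \cite[Definition 1.2]{HIZ}. A subdifferential $\pa$, acting on proper lower semicontinuous functions, is \emph{feasible} if it is empty outside the domain (P1), is local (P2), is the usual one for functions convex and continuous near the point (P3), contains $0$ at local minima (P4), and has two further properties.

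(P5) Whenever $g$ is convex and continuous, $\bar x$ minimizes $f+g$ and $\e>0$, one can find $p\in\pa f(x)$ and $q\in\pa g(y)$ with $\|x-\bar x\|$, $\|y-\bar x\|$, $|f(x)-f(\bar x)|$ and $\|p+q\|$ all less than $\e$.

(P6) Some subdifferential on $X\times\R$ obeying (P1)--(P5) assigns to each function $(x,t)\mapsto f(x)+\kappa t$, at $(x,t)$, a subset of $\pa f(x)\times\{\kappa\}$.

\begin{df}
The space $X$ is \emph{weak Asplund} if every continuous convex function on $X$ is G\^ateaux differentiable on a residual set. It is \emph{almost weak Asplund} if every such function is G\^ateaux differentiable on a set which is non-meagre in each ball.
\end{df}

The second class, studied in \cite{Mo,MS}, contains the first. Our results hold for it.

\begin{thm}\label{thm:feas}
If $X$ is almost weak Asplund, then $\pa^-$ is feasible on $X$.

Consequently, let $A\subset X$ be non-empty, closed, convex and bounded, let $f:X\to\Ri$ be lower semicontinuous, $a\in\dom f$, and $r<\sup_{\delta>0}\inf f(A_\delta)$. Then for each $\e>0$ there are $\xi\in[a,A]_\e$ and $p\in\pa^-f(\xi)$ with
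$$
f(\xi)<\max\{f(a),r\}+\e\quad\text{and}\quad\inf p(A)-p(a)>r-f(a).
$$
\end{thm}

The second assertion holds for every feasible subdifferential by \cite[Theorem 1.3]{HIZ}, so only the first needs proof.

\begin{thm}\label{thm:lip}
Let $X$ be almost weak Asplund, let $G\subset X$ be open and let $f:G\to\R$ be locally Lipschitz. Then $f$ is G\^ateaux differentiable on a dense subset of $G$. Moreover, for each segment $[a,b]\subset G$ and each $\e>0$ there is a point $x\in G\cap[a,b]_\e$ of G\^ateaux differentiability with
$$
f'(x)(b-a)>f(b)-f(a)-\e.
$$
\end{thm}

An \emph{usco} is an upper semicontinuous multivalued map with non-empty compact values. It is \emph{minimal} if its graph contains the graph of no other usco with the same domain. Both theorems come from the following one.

\begin{thm}\label{thm:usco}
A Banach space $X$ is almost weak Asplund if and only if every minimal usco from a non-empty complete metric space into $(B_{X^*},w^*)$ is single-valued at some point.
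\end{thm}

The latter condition is known as the \emph{weakly} (or \emph{nearly}) \emph{Stegall} property of the dual ball. Its sufficiency is standard, see \cite{Mo,MS}. The new part is its necessity, and the proof uses no axioms beyond ZFC.

Section~\ref{sec:convex} contains the proof of Theorem~\ref{thm:usco}. In Section~\ref{sec:dual} we turn it into a variational principle and obtain Theorem~\ref{thm:feas}. Section~\ref{sec:proof} proves Theorem~\ref{thm:lip}, using a differentiability criterion which is established in the Appendix.

\section{Convex result}\label{sec:convex}

Until the last proof of this section, $X$ is almost weak Asplund. From a minimal usco which is nowhere single-valued we will build a convex function which is non-differentiable on a residual set.

By a \emph{minimal map} we mean a minimal usco $\Phi$ from a non-empty complete metric space $T$ into $(B_{X^*},w^*)$. Open subsets of $T$ are tacitly non-empty, and closures in $X^*$ are weak$^*$ closures. We use two standard facts, see \cite[Chapter 3]{Fabook}. Every usco contains a minimal one. An usco $\Phi$ is minimal exactly when, for all open $V\subset T$ and weak$^*$ open $W$,
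\begin{equation}\label{eq:min}
\Phi(V)\cap W\ne\varnothing\ \Longrightarrow\ \Phi(V')\subset W\text{ for some open }V'\subset V.
\end{equation}

For $C\subset X^*$ write $C(x):=\{q(x):q\in C\}$, $\sigma_C(x):=\sup C(x)$ and $\osc C(x):=\sup C(x)-\inf C(x)$. Put $K_V:=\cco\Phi(V)$. A subset $F$ of $C$ is \emph{$\e$-generating} if $\sigma_C\le\sigma_F+\e\|\cdot\|$, that is, if $\cco C\subset\cco F+\e B_{X^*}$.

A \emph{thin sequence} in $V$ with limit $p$ is a sequence of open sets $V^k\subset V$ such that
$$
\sup\{|q(x)-p(x)|:q\in\Phi(V^k)\}\to0,\quad\forall x\in X.
$$
Let $E(V)\subset\overline{\Phi(V)}$ be the set of all such limits.

\begin{lem}\label{lem:thin}
For every minimal map and every open $V$ we have $K_V=\cco E(V)$. In particular, $V$ contains a thin sequence.
\end{lem}

\begin{proof}
Let $\sigma:=\sigma_{K_V}$ have G\^ateaux derivative $p$ at $e$. By \eqref{eq:min} there are open $V^k\subset V$ with $\inf\Phi(V^k)(e)\ge\sigma(e)-1/k$. For $q\in\Phi(V^k)$, $x\in X$ and $r\in\R$ we have $rq(x)\le\sigma(e+rx)-\sigma(e)+1/k$. Hence $(V^k)$ is thin with limit $p$. Since $p(e)=\sigma(e)$, the functions $\sigma_{E(V)}$ and $\sigma$ agree on a dense set, and so everywhere.
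\end{proof}

We will move the sets $\Phi(V)$ apart by small translations of the following kind.

\begin{df}
Let $c>0$. A \emph{$c$-system} is a family of pairs $(\tau_\gamma,v_\gamma)\in B_{X^*}\times B_X$ such that $\tau_\gamma(v_\gamma)\ge c$ and $\tau_\gamma(v_\gamma)\ge\tau_\beta(v_\gamma)+c$ for $\beta\ne\gamma$. A sequence of $c$-systems $\Gamma_m$ is \emph{null} if
$$
|x|_{\Gamma_m}:=\sup\{|\tau(x)|:(\tau,v)\in\Gamma_m\}\to0,\quad\forall x\in X.
$$
A cardinal $\nu$ is \emph{$c$-admissible} if there is a null sequence of $c$-systems, each of cardinality $\nu$.
\end{df}

The next lemma is a variant of Stegall's construction \cite{St}. Let $H$ be the set of finite sequences of positive integers. We write $|h|$ for the length of $h$, $hk$ for $h$ followed by $k$, and $h'\succeq h$ if $h'$ extends or equals $h$.

\begin{lem}\label{lem:haar}
Suppose that some minimal map is nowhere single-valued. Then there are $\kappa\in(0,1)$, $p_h\in B_{X^*}$ and $x_h\in B_X$, $h\in H$, such that $p_{hk}\to p_h$ weak$^*$ as $k\to\infty$, and for $h\neq\varnothing$
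$$
p_h(x_h)\ge\kappa,\qquad p_{h'}(x_h)\le\kappa/2\ \text{ whenever }h'\not\succeq h.
$$
In particular, $\aleph_0$ is $(\kappa/4)$-admissible.
\end{lem}

\begin{proof}
There are an open $T_0$ and $\kappa\in(0,1)$ such that $\diam\Phi(V)>3\kappa$ for all open $V\subset T_0$. Otherwise a nested sequence of open sets would give a point of single-valuedness. Such a set $\Phi(V)$ is not covered by finitely many closed balls of radius $3\kappa/2$, because \eqref{eq:min} lets us shrink $V$ so as to avoid them one at a time. So, given a finite-dimensional subspace $F\subset X^*$, some point of $\Phi(V)$ is at distance greater than $\kappa$ from $F$. Therefore
\begin{equation}\label{eq:rough}
\inf\Phi(V')(x)\ge\kappa\ \text{ for some open }V'\subset V\text{ and some }x\in B_X\text{ annihilated by }F.
\end{equation}

List $H$ as $h_0=\varnothing,h_1,\dots$, with each sequence before its extensions. We choose open sets $U_h$, each with a thin sequence $(U_h^l)_l$ whose limit is $p_h$. Start with $U_\varnothing:=T_0$ and $x_\varnothing:=0$. Let $h=h_j=gk$. Take $l\ge j$ such that
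$$
|q(x_{h_i})-p_g(x_{h_i})|\le2^{-j-1}\kappa,\quad\forall q\in\Phi(U_g^l),\ \forall i<j.
$$
Obtain $U_h$ and $x_h$ from \eqref{eq:rough} with $V=U^l_g$ and $F=\operatorname{span}\{p_{h_i}:i<j\}$.

The convergence and the lower estimate are clear. If $h'\not\succeq h_j$, delete entries from the end of $h'$ until its index falls below $j$. The functional reached vanishes at $x_{h_j}$, and a step from an index $i>j$ changes the value at $x_{h_j}$ by at most $2^{-i-1}\kappa$. This gives the upper estimate. For the last assertion take $\Gamma_m:=\{((p_{(k)}-p_\varnothing)/2,\,x_{(k)}):k\ge m\}$.
\end{proof}

Large systems come from sets without small generating subsets. The argument below is a quantitative relative of the results of \cite{GJMMP} on the Kunen-Shelah properties.

\begin{lem}\label{lem:dil}
Let $\Phi$ be a minimal map, $\theta\in(0,1]$ and $n\in\N$. Let $\nu$ be an uncountable cardinal which is not $(\theta^2/24)$-admissible. Then every open set contains an open $V$ with the following property: for each $r\ge1/n$, every subset of $(K_V-K_V)\cap rB_{X^*}$ has a $\theta r$-generating subset of cardinality less than $\nu$.
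\end{lem}

\begin{proof}
We first show that if $A\subset B_{X^*}$ has no $\theta$-generating subset of cardinality less than $\nu$, then there is a $(\theta^2/24)$-system $\Gamma$ of cardinality $\nu$ with $|x|_\Gamma\le\sup_{q\in A}|q(x)|$ for all $x$.

We choose $q_\alpha\in A$, $q'_\alpha\in\overline A$ and $v_\alpha\in B_X$ by recursion on $\alpha<\nu$. Take $F\subset A$ with $|F|\le|\alpha|+\aleph_0<\nu$ which contains the earlier $q_\beta$ and is dense in $A$ for pointwise convergence on the earlier $v_\beta$. Choose $v_\alpha$ and $q_\alpha$ with
$$
\sigma_A(v_\alpha)>\sigma_F(v_\alpha)+\theta,\qquad q_\alpha(v_\alpha)>\sigma_A(v_\alpha)-\theta^2/16.
$$
By compactness, some $q'_\alpha\in\overline F$ agrees with $q_\alpha$ at all earlier $v_\beta$.

Put $u_\alpha:=q_\alpha+\frac\theta4(q_\alpha-q'_\alpha)$. Then $u_\alpha(v_\alpha)\ge\sigma_A(v_\alpha)+\theta^2/8$. For $\beta>\alpha$ we have $u_\beta(v_\alpha)=q_\beta(v_\alpha)\le\sigma_A(v_\alpha)$, and for $\beta<\alpha$ we have $u_\beta(v_\alpha)\le\sigma_A(v_\alpha)-\theta/2$. So the pairs $((u_\alpha-u_0)/3,v_\alpha)$, $0<\alpha<\nu$, form the required system.

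Now take a thin sequence $(V^k)$ in the given open set. If no $V^k$ has the stated property, then rescaling gives sets $A_k\subset B_{X^*}\cap n(K_{V^k}-K_{V^k})$ as above. The resulting systems satisfy $|x|_{\Gamma_k}\le n\osc\Phi(V^k)(x)\to0$, contrary to the assumption on $\nu$.
\end{proof}

\begin{prop}\label{prop:red}
Suppose that some minimal map is nowhere single-valued. Then there are an infinite cardinal $\lambda$ and $b\in(0,1)$ such that

{\rm(i)} every infinite regular cardinal $\le\lambda$ is $b$-admissible;

{\rm(ii)} some minimal map on a space with a base of cardinality $\le\lambda$ is nowhere single-valued.
\end{prop}

\begin{proof}
Let $\Phi$ be the given map. Let $\nu$ be the least uncountable regular cardinal which is not $(1/96)$-admissible. It exists because a system has at most $|X|$ members. Call $V$ \emph{$n$-small} if it has the property of Lemma~\ref{lem:dil} with $\theta=1/2$.

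\smallskip\noindent
\textsc{Claim.} If $V$ is $n$-small, there is a non-empty $F(V)\subset E(V)$ with $|F(V)|<\nu$ such that, for all rational $r\ge1/n$,
\begin{equation}\label{eq:visible}
d(v)\le\osc F(V)(v)+\frac r2+\frac2n,\quad\forall d\in(K_V-K_V)\cap rB_{X^*},\ \forall v\in B_X.
\end{equation}

Let $L$ be the union of the sets $\cco F$ over $F\subset E(V)$ with $|F|<\nu$. As $\nu$ is regular, $\cco A\subset L$ for every $A\subset L$ with $|A|<\nu$. Fix $q\in K_V$. Lemma~\ref{lem:thin} gives $q\in\overline{L\cap B(q;2)}$. Suppose that $q\in\overline{L\cap B(q;r)}$ with $r\ge1/n$, and let $W$ be a closed convex weak$^*$ neighbourhood of $q$. After translation by $-q$, smallness applies to $L\cap W\cap B(q;r)$. So this set has an $(r/2)$-generating subset $A$ with $|A|<\nu$. Then $\cco A\subset L\cap W$ meets $B(q;r/2)$. Thus $q\in\overline{L\cap B(q;r/2)}$. By iteration, $L$ meets $B(q;1/n)$.

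For each rational $r\ge1/n$ choose an $(r/2)$-generating subset of $(K_V-K_V)\cap rB_{X^*}$ of cardinality less than $\nu$, and write its elements as $q-q'$ with $q,q'\in K_V$. We can choose $F(V)$ so that all these $q,q'$ are within $1/n$ of $\cco F(V)$. The Claim follows.

\smallskip
We build a tree whose nodes at level $n$ carry $n$-small sets, starting with any $1$-small set. For a node $V$ at level $n$ and each $p\in F(V)$, fix a thin sequence $(V^k)$ in $V$ with limit $p$. For each $k$ give $V$ a child which is $(n+1)$-small, has diameter at most $1/n$ and has closure in $V^k$. The tree has $\lambda<\nu$ nodes. So (i) follows from the choice of $\nu$ and Lemma~\ref{lem:haar}.

The space $T'$ of infinite branches is completely metrizable. The sets $T'_V$ of branches through a node $V$ form a base. A branch $\omega=(V_n)$ determines a point $t(\omega)\in\bigcap V_n$, and $t$ is continuous. Let $\Psi$ be a minimal usco contained in $\Phi\circ t$. By the choice of the children, $F(V)\subset\overline{\Psi(T'_V)}$ for every node $V$.

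Suppose that $\Psi(\omega)$ is a singleton. Upper semicontinuity gives $\osc F(V_n)(v)\to0$ for each $v$. If $d\in\Phi(t(\omega))-\Phi(t(\omega))$, then \eqref{eq:visible} yields $\|d\|\le r/2$ for every rational $r>\|d\|$. Hence $d=0$, and $\Phi(t(\omega))$ is a singleton. This contradiction proves (ii).
\end{proof}

A \emph{piece} is a pair $P=(V,\tau)$ with $V\subset T$ open and $\tau\in X^*$. We put $[P]:=\Phi(V)+\tau$. Families of pieces are indexed families. The \emph{support function} of a family is $\sup_P\sigma_{[P]}$. We say that $P$ \emph{leads by $c$ at $y$} if $\inf[P](y)\ge\sup[P'](y)+c$ for every other member $P'$ of the family.

\begin{df}\label{df:steer}
A minimal map is \emph{steerable} if there are seminorms $\rho_m$ on $X$ tending pointwise to $0$, and numbers $c(a)\in(0,1)$ for $a\in(0,1)$, with the following property. For all $a$ and $m$, every open set contains an open $V$ which has an \emph{$(a,m)$-family}. This means a family of pieces $(V_i,\tau_i)$, including $(V,0)$, such that

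(a) $V_i\subset V$ and $\|\tau_i\|\le a$ for all $i$;

(b) if $\|x\|\le1/a$ and $\rho_m(x)\le1$, then some member $P$ leads by $c(a)$ at some $y\in B(x;2)$, and $\osc[P](y)\le1$.
\end{df}

\begin{prop}\label{prop:steer}
If $\lambda$ and $b$ satisfy Proposition~\ref{prop:red}\,{\rm(i)}, then every minimal map on a space with a base of cardinality $\le\lambda$ is steerable.
\end{prop}

\begin{proof}
In both cases below $\rho_m:=(8/b)|\cdot|_{\Gamma_m}$ for a suitable null sequence $(\Gamma_m)$. Fix $a$, $m$ and an open set. We will find an open $V$ inside it, open $V_i\subset V$, functionals $\theta_i\in B_{X^*}$ and $c'\in(0,1)$, the last depending only on $a$. For each $x$ as in (b) there will be $i$ and $y\in B(x;2)$ such that, with $\sigma:=\sigma_{K_V}$,
\begin{gather}
\theta_i(y)\ge\max\{0,\theta_j(y)\}+c',\quad\forall j\ne i,\label{eq:tag}\\
\inf\Phi(V_i)(y)\ge\sigma(y)-ac'/2.\label{eq:top}
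\end{gather}
The pieces $(V_i,a\theta_i)$ together with $(V,0)$ then form an $(a,m)$-family, with $c(a)=ac'/2$.

\smallskip\noindent
\textsc{Case 1.} \emph{The cardinal $\lambda^+$ is $c$-admissible for some $c>0$.}

Decreasing $b$, we take a null sequence $(\Gamma_m)$ of $b$-systems of cardinality $\lambda^+$. Let $(V^k)$ be a thin sequence in the given open set. Each pair $(\tau,v)\in\Gamma_m$ satisfies $\osc\Phi(V^k)(v)\le ab/8$ for some $k$. So one set $V:=V^k$ serves $\lambda^+$ pairs. Let the $V_i$ be the basic open subsets of $V$, and attach to them distinct pairs $(\theta_i,v_i)$ among those served. Given $x$, use \eqref{eq:min} to find $i$ with $\inf\Phi(V_i)(x)\ge\sigma(x)-ab/8$. Then $y:=x+v_i$ satisfies \eqref{eq:tag} and \eqref{eq:top} with $c'=b/2$.

\smallskip\noindent
\textsc{Case 2.} \emph{The cardinal $\lambda^+$ is not $c$-admissible for any $c>0$.}

We first construct the functionals. Write a set $I$ of cardinality $\lambda$ as a disjoint union of sets $I_\xi$, $\xi<\cf\lambda$, each of infinite regular cardinality. Let $(\Gamma_m)$ be a null sequence of $b$-systems of cardinality $\cf\lambda$. For the fixed $m$, index $\Gamma_m$ as $(\tau_{\xi,k},v_{\xi,k})$, $\xi<\cf\lambda$, $k\in\N$. Put
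$$
s:=b/8,\qquad t:=ab/24,\qquad c':=tsb/4.
$$
For each $\xi$ take a null sequence of $b$-systems $\Gamma^\xi_k=(\tau'_{\gamma,k},v'_{\gamma,k})_{\gamma\in I_\xi}$, $k\in\N$. Passing to a subsequence, we arrange that $|v_{\xi,k}|_{\Gamma_k^\xi}\le sb/8$. For $i=(\gamma,k)$ with $\gamma\in I_\xi$ let
$$
\theta_i:=\tfrac12(\tau_{\xi,k}+t\tau'_{\gamma,k}),\qquad w_i:=v_{\xi,k}+sv'_{\gamma,k}.
$$
Let $x$ be as in (b) and $y:=x+w_i$, so that $\|y\|\le3/a$. If $j$ belongs to a different pair $(\xi,k)$, then
$$
2(\theta_i-\theta_j)(y)\ge b-2|x|_{\Gamma_m}-2s-2t\|y\|\ge b/4,
$$
and the same bound holds for $2\theta_i(y)$. If $j\ne i$ belongs to the same pair, then
$$
2(\theta_i-\theta_j)(y)\ge t\big(sb-sb/4-2|x|_{\Gamma^\xi_k}\big).
$$
Therefore
\begin{equation}\label{eq:largek}
\text{for each $\gamma$, \eqref{eq:tag} holds at $y=x+w_{\gamma,k}$ for all large $k$.}
\end{equation}

Next we choose the sets. Let $\eta:=a^2c'/8$. Lemma~\ref{lem:dil}, with $\nu=\lambda^+$, $\theta=\eta/2$ and $r=2$, gives $V$ such that every subset of $K_V$ has an $\eta$-generating subset of cardinality $\le\lambda$. Consider
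$$
F(x):=\inf_{J\subset I,\ |J|<\lambda}\ \sup_{\gamma\in I\setminus J}\ \limsup_{k\to\infty}\sigma(x+w_{\gamma,k}).
$$
This function is convex and $1$-Lipschitz, and $|F-\sigma|\le2$. So its tangent at a point $e$ of G\^ateaux differentiability has the form $\ell_e=p_e+r_e$ with $p_e\in K_V$ and $|r_e|\le2$. Such points are dense, whence $F=\sup_e\ell_e$. Split $[-2,2]$ into finitely many intervals of length at most $\eta$. For each of them, take an $\eta$-generating subset of the set of those $p_e$ with $r_e$ in the interval. This gives a set $D$ of at most $\lambda$ points of differentiability such that
\begin{equation}\label{eq:D}
\sup_{e\in D}\ell_e(x)\ge F(x)-2\eta/a\quad\text{for }\|x\|\le1/a.
\end{equation}

For $(e,l)\in D\times\N$, the set of $\gamma$ with $\limsup_k\sigma(e+w_{\gamma,k})>F(e)-1/l$ has cardinality $\lambda$. There are at most $\lambda$ such sets. By a recursion of length $\lambda$, choosing one new element at each step, we obtain pairwise disjoint subsets $J(e,l)$ of them, each of cardinality $\lambda$. For $i=(\gamma,k)$ with $\gamma\in J(e,l)$ choose an open $V_i\subset V$ with
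$$
\inf\Phi(V_i)(e+w_i)\ge\sigma(e+w_i)-1/l.
$$
The remaining indices are discarded.

Let $x$ be as in (b). By \eqref{eq:D}, some $e\in D$ has $\ell_e(x)>F(x)-3\eta/a$. By differentiability there is $r>0$ such that $e':=e-r(x-e)$ satisfies
$$
(1+r)F(e)-F(e')>r\big(F(x)-3\eta/a\big).
$$
Fix $l$ with $(3+3r)/(rl)\le\eta/a$. As $|J(e,l)|=\lambda$, some $\gamma\in J(e,l)$ satisfies $\limsup_k\sigma(z+w_{\gamma,k})<F(z)+1/l$ for both $z=e'$ and $z=x$. In view of \eqref{eq:largek}, we can choose $k$ so that, for $i=(\gamma,k)$ and $y=x+w_i$, we have \eqref{eq:tag} and
$$
\sigma(e+w_i)>F(e)-\tfrac1l,\qquad\sigma(e'+w_i)<F(e')+\tfrac1l,\qquad\sigma(y)<F(x)+\tfrac1l.
$$
Since $ry=(1+r)(e+w_i)-(e'+w_i)$, every $q\in\Phi(V_i)$ satisfies
$$
rq(y)\ge(1+r)\big(F(e)-\tfrac2l\big)-F(e')-\tfrac1l\ge r\big(\sigma(y)-4\eta/a\big).
$$
This is \eqref{eq:top}.
\end{proof}

We also need to isolate the pieces of an arbitrary family. The transfinite selection below is in the spirit of Partington's renorming \cite{Pa}. A \emph{$\pi$-base} is a collection of open sets such that every open set contains one of them.

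\begin{lem}\label{lem:sep}
Let $X$ be infinite-dimensional and $\e\in(0,1/2]$. Let $\mathcal P$ be a non-empty family of pieces $(V,\tau)$ with $\|\tau\|\le1/2$, and let $\sigma$ be its support function. For each $z\in X$ let $\mathcal B(z)$ be a $\pi$-base of $T$. Then there are pieces $P_\alpha=(V_\alpha,\tau_\alpha)$ and points $z_\alpha\in2B_X$ such that

{\rm(i)} $V_\alpha\in\mathcal B(z_\alpha)$, and $P_\alpha$ has a \emph{parent} $(V,\tau)\in\mathcal P$ with $\overline{V_\alpha}\subset V$ and $\|\tau_\alpha-\tau\|\le\e$;

{\rm(ii)} $P_\alpha$ leads by $\e^2/4$ at $z_\alpha$;

{\rm(iii)} the support function $\sigma'$ of $(P_\alpha)$ satisfies $|\sigma'-\sigma|\le4\e\|\cdot\|$.
\end{lem}

\begin{proof}
Let $(d_\alpha)$ be dense in $B_X$ and indexed by the ordinals less than the density of $X$. Choose recursively $u_\alpha\in B_X$ and $\theta_\alpha\in B_{X^*}$ so that $\theta_\alpha(u_\alpha)\ge1/2$, while $\theta_\alpha$ vanishes at $d_\beta$ for $\beta\le\alpha$ and at $u_\beta$ for $\beta<\alpha$. This is possible because those vectors span a proper closed subspace. For $z_\alpha:=d_\alpha+\e u_\alpha$ we have $\theta_\alpha(z_\alpha)\ge\e/2$ and $\theta_\alpha(z_\beta)=0$ when $\beta<\alpha$.

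Go through the indices in order. Skip $\alpha$ if an earlier piece has $\sup[P_\beta](z_\alpha)>\sigma(z_\alpha)$. Otherwise use \eqref{eq:min} to find $(V,\tau)\in\mathcal P$ and $V_\alpha\in\mathcal B(z_\alpha)$ with $\overline{V_\alpha}\subset V$ and
$$
\inf(\Phi(V_\alpha)+\tau)(z_\alpha)\ge\sigma(z_\alpha)-\e^2/4,
$$
and put $\tau_\alpha:=\tau+\e\theta_\alpha$. Then $\inf[P_\alpha](z_\alpha)\ge\sigma(z_\alpha)+\e^2/4$. Earlier pieces do not exceed $\sigma(z_\alpha)$ at $z_\alpha$ because $\alpha$ was not skipped. Later ones do not because $\theta_\beta(z_\alpha)=0$. This proves (ii).

Skipped or not, every $\alpha$ has $\sigma'(z_\alpha)\ge\sigma(z_\alpha)$. Both functions are $2$-Lipschitz, so $\sigma'(d_\alpha)\ge\sigma(d_\alpha)-4\e$. Also $\sigma'\le\sigma+\e\|\cdot\|$, and (iii) follows.
\end{proof}

\begin{prop}\label{prop:code}
Every steerable minimal map is single-valued at some point.
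\end{prop}

\begin{proof}
Assume that $\Phi$ is steerable and nowhere single-valued. Take $\kappa$, $p_h$, $x_h$ from Lemma~\ref{lem:haar}. By \eqref{eq:rough}, $X$ is infinite-dimensional. Put
$$
\e_1:=1/8,\qquad a_n:=\frac{\e_n^2}{400n},\qquad\e_{n+1}:=c(a_n)a_n.
$$

\noindent\textsc{The function.}
We define families $\mathcal P_h$, $h\in H$, with support functions $\varphi_h$, starting from $\mathcal P_\varnothing:=\{(T,0)\}$. Let $h=gk$ have length $n$. For $z\in X$ choose $m(h,z)\ge k$ such that
\begin{equation}\label{eq:m}
\rho_{m(h,z)}(x_h)+\rho_{m(h,z)}(z)\le1/k.
\end{equation}
Let $\mathcal B(z)$ consist of the open sets of diameter at most $1/n$ which have an $(a_n,m(h,z))$-family. Apply Lemma~\ref{lem:sep} to $\mathcal P_g$ and $\e_n$. For each resulting piece $P_\alpha=(V_\alpha,\tau_\alpha)$ take an $(a_n,m(h,z_\alpha))$-family $(V_{\alpha,i},\tau_{\alpha,i})_i$ of $V_\alpha$. The family $\mathcal P_h$ consists of all pieces $P_{\alpha,i}:=(V_{\alpha,i},\tau_\alpha+\tau_{\alpha,i})$, and $P_{\alpha,i}$ inherits the parent of $P_\alpha$.

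This step changes translations by at most $2\e_n$ and support functions by at most $5\e_n\|\cdot\|$. So all translations have norm at most $1/2$. If $|h|=n$ and $h'\succeq h$, then
\begin{equation}\label{eq:close}
|\varphi_{h'}-\varphi_h|\le10\e_{n+1}\|\cdot\|,\qquad[P']\subset[P]+4\e_{n+1}B_{X^*},
\end{equation}
where $P\in\mathcal P_h$ is the ancestor of $P'\in\mathcal P_{h'}$. Define
$$
\chi_h:=p_h+\frac\kappa{16}\varphi_h,\qquad\psi:=\limsup_{|h'|\to\infty}\chi_{h'},\qquad\psi^h:=\limsup_{|h'|\to\infty,\ h'\not\succeq h}\chi_{h'}\quad(h\ne\varnothing).
$$
All these functions are convex and $2$-Lipschitz.

For $|h|=n\ge1$ and $P\in\mathcal P_h$, let $O(h,P)$ be the open set of those $y$ for which
\begin{gather}
\psi(y)>\psi^h(y),\label{eq:O1}\\
\inf[P](y)>\sup_{P'\in\mathcal P_h,\,P'\ne P}\sigma_{[P']}(y)+14\e_{n+1}\|y\|,\qquad\osc[P](y)<\e_n.\label{eq:O2}
\end{gather}
Let $G_N$ be the union of the sets $O(h,P)$ with $|h|\ge N$.

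\smallskip\noindent\textsc{Each $G_N$ is dense.}
Fix $x\in X$ and $\delta\in(0,1)$, and put $s:=\delta\kappa/100$. Choose $n\ge N$ and $g$ of length $n-1$ such that
$$
\chi_g(x)>\psi(x)-s,\qquad10\e_n\|x\|<s,\qquad ns>14(\|x\|+2).
$$
Put $r:=s\e_n^2/400$, so that
\begin{equation}\label{eq:ar}
14a_n(\|x\|+2)<r.
\end{equation}
Choose $k$ so large that $h:=gk$ satisfies $p_h(x)>p_g(x)-s$, and $\sup_{m\ge k}\rho_m(x)+1/k\le r$.

Let $x':=x+\delta x_h$. For every $l\ge n$, the point $p_h$ lies in the closure of $\{p_{h'}:h'\succeq h,\ |h'|=l\}$. With \eqref{eq:close} and Lemma~\ref{lem:haar} this gives
$$
\psi(x')\ge p_h(x')+\frac\kappa{16}\big(\varphi_g(x)-s-2\delta\big)\ge\psi(x)+\frac78\delta\kappa-3s,
$$
whereas $\psi^h(x')\le\psi(x)+\frac58\delta\kappa$. The difference is at least $22s$, so \eqref{eq:O1} holds on $B(x';5s)$.

Among the pieces $P_\alpha$ used to construct $\mathcal P_h$, choose one for which $\sigma_{[P_\alpha]}(x')$ is within $50r$ of the supremum. Put $x'':=x'+sz_\alpha$. Since $s\e_n^2/4=100r$, Lemma~\ref{lem:sep}(ii) gives
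\begin{equation}\label{eq:alpha}
\sigma_{[P_\alpha]}(x'')\ge\sigma_{[P_\beta]}(x'')+50r,\quad\forall\beta\ne\alpha.
\end{equation}
By \eqref{eq:ar}, \eqref{eq:m} and the choice of $k$, we have $\|x''/r\|\le1/a_n$ and $\rho_{m(h,z_\alpha)}(x''/r)\le1$. Apply Definition~\ref{df:steer}(b) to $x''/r$ and rescale. We get $y\in B(x'';2r)$ and a piece $P=P_{\alpha,i}$ which leads by $c(a_n)r$ at $y$ among the $P_{\alpha,j}$, with $\osc[P](y)\le r<\e_n$. Note that $\|y-x'\|\le3s$ and $\|y\|\le\|x\|+2$.

The piece $P_\alpha$ is one of the $P_{\alpha,j}$, so $\inf[P](y)\ge\sigma_{[P_\alpha]}(y)-r$. For $\beta\ne\alpha$, \eqref{eq:ar} and \eqref{eq:alpha} yield
$$
\sigma_{[P_{\beta,j}]}(y)\le\sigma_{[P_\beta]}(y)+r\le\sigma_{[P_\alpha]}(y)-41r.
$$
Thus $P$ leads by $c(a_n)r$ in the whole of $\mathcal P_h$. By \eqref{eq:ar}, $c(a_n)r>14\e_{n+1}\|y\|$. Hence $y\in O(h,P)$, and $\|y-x\|\le2\delta$.

\smallskip\noindent\textsc{The function $\psi$ is not differentiable on $\bigcap_NG_N$.}
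Let $y\in O(h_j,P_j)$, where the lengths $n_j:=|h_j|$ increase strictly. Take $g_l\in H$ with $|g_l|\to\infty$ and $\chi_{g_l}(y)\to\psi(y)$. By \eqref{eq:O1}, for each $j$ we have $g_l\succeq h_j$ for all large $l$. So the $h_j$ form a chain. By \eqref{eq:close}, the sequences $(\varphi_{h_j})$ and $(\varphi_{g_l})$ converge pointwise to the same function $\varphi$. If $p$ is a weak$^*$ cluster point of $(p_{g_l})$, then $\psi\ge p+\frac\kappa{16}\varphi$, with equality at $y$.

Let $j<l$, and let $P'$ be the ancestor of $P_l$ in $\mathcal P_{h_j}$. By \eqref{eq:O2}, $\sigma_{[P_l]}(y)=\varphi_{h_l}(y)$. Then \eqref{eq:close} gives
$$
\sigma_{[P']}(y)\ge\varphi_{h_j}(y)-14\e_{n_j+1}\|y\|,
$$
and \eqref{eq:O2} forces $P'=P_j$. Writing $P_j=(V_j,\tau_j)$, we conclude that the $V_j$ have a common point $t$ and that the $\tau_j$ converge in norm to some $\tau$. For $q\in\Phi(t)$ we have $q+\tau_j\le\varphi_{h_j}$ and $(q+\tau_j)(y)\ge\varphi_{h_j}(y)-\e_{n_j}$. In the limit,
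$$
p+\frac\kappa{16}\big(\Phi(t)+\tau\big)\subset\pa\psi(y),
$$
so $\pa\psi(y)$ is not a singleton.

The points of G\^ateaux differentiability of $\psi$ therefore form a meagre set, contrary to the assumption on $X$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:usco}}}]
Let $X$ be almost weak Asplund. If some minimal map were nowhere single-valued, Propositions~\ref{prop:red} and~\ref{prop:steer} would give a steerable one with the same property. This contradicts Proposition~\ref{prop:code}.

Conversely, let $f$ be convex and continuous, and let $G$ be a dense $G_\delta$ subset of an open ball on which $f$ is Lipschitz. After scaling, the hypothesis applies to a minimal usco $\Phi\subset\pa f|_G$. Let $\Phi(x)=\{p\}$. For $v\in X$ and small $t>0$ choose $y_t\in G\cap B(x+tv;t^2)$ and $q_t\in\Phi(y_t)$. Then $q_t\to p$ weak$^*$ and $f(y_t)-f(x)\le q_t(y_t-x)$. So $f'(x;v)\le p(v)$ for all $v$, and $f$ is G\^ateaux differentiable at $x\in G$.
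\end{proof}

\section{Duality}\label{sec:dual}

From now on $X$ is almost weak Asplund. As in \cite{DGZ}, we look for a good perturbation in a complete space of functions. Here the perturbations are not smooth, and the derivative comes from Theorem~\ref{thm:usco}.

Let $\mathcal G_L$ be the set of convex $L$-Lipschitz functions on $X$, with the complete metric $\sup_x|g(x)-g'(x)|/(1+\|x\|)$. An \emph{$\eta$-minimizer} of a function is a point where its value is within $\eta$ of the infimum.

\begin{prop}\label{prop:var}
Let $Z$ be a non-empty set and let $\pi:Z\to X$ have bounded range. Let $S$ be a complete metric space, and let the functions $h_a:Z\to\R$, $a\in S$, be bounded below and depend continuously on $a$ for uniform convergence. Let $\Omega$ be a dense $G_\delta$ subset of a non-empty open set $O\subset S\times\mathcal G_L$. Suppose that $h_a+g\circ\pi$ attains its minimum for each $(a,g)\in\Omega$.

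Then there are $(a,g)\in\Omega$, a minimizer $\bar z$ of $h_a+g\circ\pi$ and a Lipschitz function $m:X\to\R$ with $m(0)=0$, G\^ateaux differentiable at $0$, such that $-m'(0)\in\pa g(\pi\bar z)$ and
\begin{equation}\label{eq:var}
h_a(z)-h_a(\bar z)\ge m(\pi z-\pi\bar z),\quad\forall z\in Z.
\end{equation}
\end{prop}

\begin{proof}
For $\omega=(a,g)\in\Omega$ choose a minimizer $z_\omega$ and $p_\omega\in-\pa g(\pi z_\omega)$. The closure of the graph of $\omega\mapsto p_\omega$ defines an usco from $\Omega$ into $LB_{X^*}$. By Theorem~\ref{thm:usco}, a minimal usco contained in it has a single value $p$ at some $\omega_0=(a,g)$. Put
$$
M(w):=\inf_{z\in Z}\big(h_a(z)+g(\pi z-w)\big),\qquad m:=M-M(0),\qquad\bar z:=z_{\omega_0}.
$$
The function $m$ is Lipschitz, and the choice $w=\pi z-\pi\bar z$ gives \eqref{eq:var}. Also $m(w)\le g(\pi\bar z-w)-g(\pi\bar z)$. So it is enough to prove that $m'(0)=p$.

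Fix $v\in X$ and $\e>0$. By upper semicontinuity of the minimal usco, $\omega_0$ has an open neighbourhood $U\subset O$ in which
$$
\Omega_1:=\{\omega\in\Omega:|p_\omega(v)-p(v)|<\e\}
$$
is dense. Let $\mu(s):=M(sv)$. For all $s_0$ near $0$ we have $(a,g(\cdot-s_0v))\in U$. Let $\alpha$ be a proximal subgradient of $\mu$ at such an $s_0$. Since $\mu$ is Lipschitz, for all large $C$
\begin{equation}\label{eq:prox}
\mu(s_0+s)\ge\mu(s_0)+\alpha s-Cs^2,\quad\forall s\in\R.
\end{equation}
Consider
$$
\widetilde g(x):=\min_{s\in\R}\big(g(x-(s_0+s)v)-\alpha s+2Cs^2\big).
$$
It belongs to $\mathcal G_L$ and tends uniformly to $g(\cdot-s_0v)$ as $C\to\infty$. Fix $C$ so large that $(a,\widetilde g)\in U$. By \eqref{eq:prox}, $\inf(h_a+\widetilde g\circ\pi)=\mu(s_0)$.

Take $\omega_n=(a_n,g_n)\in\Omega_1$ converging to $(a,\widetilde g)$. The points $z_{\omega_n}$ form a minimizing sequence for $h_a+\widetilde g\circ\pi$. Let $s_n$ attain the minimum defining $\widetilde g(x_n)$, where $x_n:=\pi z_{\omega_n}$. By \eqref{eq:prox}, $h_a(z_{\omega_n})+\widetilde g(x_n)\ge\mu(s_0)+Cs_n^2$, so $s_n\to0$. For each $r\in\R$,
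$$
-rp_{\omega_n}(v)\le g_n(x_n+rv)-g_n(x_n)=\widetilde g(x_n+rv)-\widetilde g(x_n)+o(1)\le-\alpha r+2Cr^2+o(1),
$$
where the last step tests the minimum with $s=s_n+r$. Thus $p_{\omega_n}(v)\to\alpha$, and $|\alpha-p(v)|\le\e$.

All proximal subgradients of $s\mapsto\mu(s)-sp(v)$ near $0$ therefore lie in $[-\e,\e]$. Such a function is $\e$-Lipschitz near $0$, see \cite[Chapter 1, Theorem 7.3]{CLSW}. As $v$ and $\e$ were arbitrary, $m'(0)=p$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:feas}}}]
Properties (P1)--(P4) are immediate. For (P5), let $\bar x$ minimize $f+g_0$, where $g_0$ is convex and continuous, and let $\e>0$. Choose a ball $B:=B(\bar x;r)$ on which $g_0$ is Lipschitz. We only use the values of $g_0$ on $B$, so we may replace it by a convex Lipschitz extension of $g_0|_B$. Let $L>0$ be a Lipschitz constant of $g_1:=g_0+\frac\e2\|\cdot-\bar x\|$. On $Z:=B\cap\dom f$ the function $f$ is bounded below.

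Let $O_k$ be the set of $g\in\mathcal G_L$ such that, for some $\eta>0$, the $\eta$-minimizers of $f+g$ on $Z$ form a set of diameter at most $1/k$. It is open. To see that it is dense, take $g\in\mathcal G_L$, $\beta\in(0,1)$ and an $\eta$-minimizer $w$ of $f+(1-\beta)g$ on $Z$. Put $g':=(1-\beta)g+\beta L\|\cdot-w\|$. Then $g'$ is close to $g$ for small $\beta$, uniformly in $w$, and the $\eta$-minimizers of $f+g'$ lie in $B(w;2\eta/(\beta L))$. For $g\in\bigcap O_k$ minimizing sequences converge, so the minimum on $Z$ is attained.

Apply Proposition~\ref{prop:var} with the single function $h=f|_Z$, with $\pi$ the inclusion, and with $O:=\{g:\sup_B|g-g_1|<\delta\}$. We get $g\in O$, a minimizer $x$ and $p:=m'(0)\in-\pa g(x)$. We have
$$
(f+g_0)(\bar x)+\frac\e2\|x-\bar x\|\le(f+g_1)(x)\le(f+g_0)(\bar x)+2\delta.
$$
So $x\to\bar x$ and $f(x)\to f(\bar x)$ as $\delta\to0$. For small $\delta$ the point $x$ is interior to $B$. Since $m$ is Lipschitz, \eqref{eq:var} then gives $p\in\pa^-f(x)$.

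Moreover, $x$ is a $2\delta$-minimizer of $g_1+p$ on $B$. For small $\delta$, Ekeland's principle and the convex sum rule give $y\in B(x;\sqrt{2\delta})$ and $q\in\pa g_0(y)$ with $\|p+q\|\le\e/2+\sqrt{2\delta}$. This proves (P5).

For (P6) we use $\pa^-$ on $X\times\R$. The required inclusion is clear from the definition, so it remains to see that $X\times\R$ is almost weak Asplund. Let $\Phi$ be a minimal usco from a complete metric space into $B_{X^*}\times[-1,1]$. By \eqref{eq:min}, its last coordinate is single-valued on a dense $G_\delta$ set $T_0$. Again by \eqref{eq:min}, its first coordinate is a minimal usco on $T_0$. By Theorem~\ref{thm:usco}, $\Phi$ is single-valued at some point of $T_0$. The converse part of that theorem now applies to $X\times\R$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lip}}\label{sec:proof}

We follow Preiss's idea of optimizing a directional derivative \cite{Pr}, in the variational form given to it by Lindenstrauss, Preiss and Ti\v ser \cite{LPT}. Proposition~\ref{prop:var} takes the place of the smooth norm.

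For a $1$-Lipschitz function $f$ on $X$ put
$$
f_t(x,u):=\frac{f(x+tu)-f(x)}t,\qquad D(x,u):=\lim_{t\to0}f_t(x,u).
$$
Let $Z$ be the set of $(x,u)\in X\times2B_X$ for which this limit exists, and let
$$
N_r(x,u):=\sup_{0<|t|\le r}|f_t(x,u)-D(x,u)|.
$$
We prove that for $(x_0,e_0)\in Z$ with $\|e_0\|=1$, and $\e>0$, there is a point $x\in B(x_0;\e)$ of G\^ateaux differentiability with
\begin{equation}\label{eq:goal}
f'(x)(e_0)<D(x_0,e_0)+\e.
\end{equation}
This suffices. Indeed, a non-degenerate segment contains a point $x_0$ at which the derivative along the segment exists and is at least its average. We extend the given function from a neighbourhood of $x_0$, rescale, and apply \eqref{eq:goal} to its negative. Density, and with it the case $a=b$, follows by taking short segments.

\smallskip\noindent\textsc{The perturbations.}
For $w\in X$, $r>0$ and $s=\pm1$ put
$$
Q_{w,r,s}(x):=\sup_{0<|t|\le r}sf_t(x,w),\qquad\Delta_{w,r,s}(x,u):=\big(Q_{w,r,s}(x)-sD(x,u)-\|u-w\|\big)_+^2.
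$$
Let $\Theta$ be the family of all $\Delta_{w,r,s}$ and all functions $(x,u)\mapsto\min\{1,\|x-y\|\}$, $y\in X$. Its members map $Z$ into $[0,16]$. Let $S$ be the positive cone of $\ell_1(\Theta)$, and set
$$
h_a(x,u):=D(x,u)+\frac4\e\|x-x_0\|+\sum_{\theta\in\Theta}a_\theta\,\theta(x,u),\qquad\pi(x,u):=u.
$$

Let $O_n$ be the set of $(a,g)\in S\times\mathcal G_5$ with the following property: for some $\eta,r>0$, the $\eta$-minimizers of $h_a+g\circ\pi$ form a set of diameter at most $1/n$ on which $N_r\le1/n$. This set is open. We check that it is dense.

Given $(a,g)$ and $0<4\eta<\beta<1$, take an $\eta$-minimizer $(x_1,w)$ of $h_a+(1-\beta)g\circ\pi$. Take $r$ with $N_r(x_1,w)^2\le\eta$. Add to this function the term
$$
\beta\big(\min\{1,\|x-x_1\|\}+\Delta_{w,r,1}+\Delta_{w,r,-1}+5\|u-w\|\big).
$$
The result corresponds to a point of $S\times\mathcal G_5$ which tends to $(a,g)$ as $\beta\to0$. The added term is at most $2\eta$ at $(x_1,w)$, hence at most $4\eta$ at any $\eta$-minimizer $(x,u)$ of the new function. At such a point
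$$
\|x-x_1\|+\|u-w\|\le4\eta/\beta,\qquad N_r(x,u)\le2\|u-w\|+2\sqrt{\eta/\beta}.
$$
Taking $\eta/\beta$ small proves density.

Let $(a,g)\in\bigcap O_n$. A minimizing sequence $(x_j,u_j)$ converges to some $(x,u)$, and we may assume that $D(x_j,u_j)\to d$. For each $n$ we get $|f_t(x,u)-d|\le1/n$ for small $t\neq0$. So $(x,u)\in Z$ and $D(x,u)=d$. The functions $Q_{w,r,s}$ are lower semicontinuous, and Fatou's lemma shows that $(x,u)$ is a minimizer.

\smallskip\noindent\textsc{The point.}
Fix $0<\kappa\le10^{-5}$ with $18\kappa<\e$. Apply Proposition~\ref{prop:var} in the open set given by
$$
\|a\|_1<\kappa,\qquad\sup_{u\in2B_X}\big|g(u)-5\|u-e_0\|\big|<\kappa.
$$
We obtain $(a,g)$, a minimizer $(x,e)$ and a function $m$. Comparison with $(x_0,e_0)$ gives
\begin{equation}\label{eq:compare}
D(x,e)+\frac4\e\|x-x_0\|+5\|e-e_0\|\le D(x_0,e_0)+18\kappa.
\end{equation}
As $D(x,e)\ge-1-\|e-e_0\|$ and $D(x_0,e_0)\le1$, it follows that $\|x-x_0\|<\e$ and $\|e\|<2$.

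Let $(y,u)\in Z$ and $\rho\in(0,1]$ with $\|y-x\|\le\rho$. Write
$$
k:=D(y,u)-D(x,e),\qquad N:=N_\rho(y,u),\qquad\omega:=2\|y-x\|/\rho\le2.
$$
For $\theta=\Delta_{w,r,s}$ put $\xi_\theta:=\sqrt{\theta(x,e)}\in[0,4]$, fix $q_\theta\in\pa\|\cdot\|(e-w)$, and let $\zeta:=\omega-sk-q_\theta(u-e)$. For $\rho\le|t|\le r$ we have $sf_t(y,w)\le Q_{w,r,s}(x)+\omega$. For $0<|t|\le\rho$ we have $sf_t(y,w)\le sD(y,u)+N+\|u-w\|$. Hence
$$
Q_{w,r,s}(y)-sD(y,u)-\|u-w\|\le\max\{\xi_\theta+\zeta,\,N\},
$$
and therefore
$$
\theta(y,u)-\theta(x,e)\le2\xi_\theta\zeta+3\big(\omega^2+k^2+\|u-e\|^2\big)+N^2.
$$
Each of the other members of $\Theta$ increases by at most $\omega$. Summing and using \eqref{eq:var}, we get
$$
m(u-e)\le ck-q(u-e)+3\kappa(k^2+N^2)+\|u-e\|^2+C\omega.
$$
Here $c:=1-2\sum a_\theta s\xi_\theta\ge1/2$, $q:=2\sum a_\theta\xi_\theta q_\theta$ and $C$ do not depend on $y$, $u$ or $\rho$. The sums run over the functions $\theta=\Delta_{w,r,s}$.

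After division by $c$, this yields the hypothesis of Lemma~\ref{lem:crit} below, with
$$
p:=(q+m'(0))/c,\qquad\mu(z):=2|m(z)-m'(0)(z)|+2\|z\|^2.
$$
So $f$ is G\^ateaux differentiable at $x$. Finally, $f'(x)(e_0)\le D(x,e)+\|e-e_0\|$, and \eqref{eq:compare} gives \eqref{eq:goal}. \qed

\section{Appendix}

We keep the notation $Z$, $D$, $N_\rho$ of Section~\ref{sec:proof}. The following criterion is a version of the maximal function argument of \cite{Pr,LPT}. It holds in any Banach space.

\begin{lem}\label{lem:crit}
Let $f:X\to\R$ be $1$-Lipschitz, $(x,e)\in Z$, $\|e\|<2$ and $d:=D(x,e)$. Let $p\in X^*$ and $C>0$. Let $\mu:X\to[0,\infty)$ satisfy $\mu(\lambda v)=o(\lambda)$ as $\lambda\to0$ for each $v$. Suppose that
\begin{multline}\label{eq:crit}
D(y,u)-d-p(u-e)\ge-10^{-4}\big((D(y,u)-d)^2+N_\rho(y,u)^2\big)\\
-\mu(u-e)-C\|y-x\|/\rho
\end{multline}
whenever $(y,u)\in Z$, $\rho\in(0,1]$ and $\|y-x\|\le\rho$. Then $p$ is the G\^ateaux derivative of $f$ at $x$.
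\end{lem}

\begin{proof}
Fix a unit vector $v$, and $\lambda\in(0,1/2]$ with $\|e\|+\lambda\le2$ and $\lambda\|p\|\le1$. For $\delta>0$ put $\rho:=\delta/\lambda^2$ and
$$
\gamma(t):=x+te+\lambda(\delta-|t|)_+v,\qquad\chi(t):=f(\gamma(t))-f(x)-td.
$$
For all small $\delta$ we have $\rho\le1$ and
\begin{equation}\label{eq:outside}
|\chi(t)|\le\lambda^3\delta\quad\text{for }\delta\le|t|\le\delta+\rho.
\end{equation}
Let $k$ equal $\chi'$ on $(-\delta,\delta)$ and $0$ elsewhere. Let $Mk(\tau):=\sup_{t\ne0}\frac1t\int_\tau^{\tau+t}|k|$. The Hardy-Littlewood inequality for the two one-sided maximal functions gives $\|Mk\|_2^2\le8\|k\|_2^2$.

For almost every $\tau\in(-\delta,\delta)$, the pair $(y,u):=(\gamma(\tau),\gamma'(\tau))$ is in $Z$, with $D(y,u)-d=k(\tau)$ and $|k(\tau)|\le Mk(\tau)$. Also $\|y-x\|\le2\delta\le\rho$. Suppose that $|\tau|\le(1-\lambda^2)\delta$ and $0<|t|\le\rho$. Then $\|y+tu-\gamma(\tau+t)\|\le2\lambda|t|$. If $|\tau+t|>\delta$, then $|t|\ge\lambda^2\delta$. So \eqref{eq:outside} gives, in all cases,
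$$
|\chi(\tau+t)-\chi(\tau)|\le\big(Mk(\tau)+2\lambda\big)|t|.
$$
Hence $N_\rho(y,u)\le2Mk(\tau)+4\lambda$. The remaining $\tau$ form a set of measure $2\lambda^2\delta$, and there we use $N_\rho\le4$. Thus $N_\rho(y,u)^2$ is dominated by a function whose integral over $(-\delta,\delta)$ is at most $64\|k\|_2^2+96\lambda^2\delta$.

Put $b(\tau):=k(\tau)-p(\gamma'(\tau)-e)$. Then $|b|\le5$, so $k^2\le10|b|+2\lambda^2\|p\|^2$. Inequality \eqref{eq:crit} bounds the negative part $b_-$, and integration gives
$$
\int_{-\delta}^\delta b_-\le650\cdot10^{-4}\int_{-\delta}^\delta|b|+\delta\,o(\lambda),
$$
where $o(\lambda)$ does not depend on $\delta$. By \eqref{eq:outside}, $\int_{-\delta}^\delta b=\chi(\delta)-\chi(-\delta)\le2\lambda^3\delta$. Since $|b|=b+2b_-$, we obtain $\int_{-\delta}^\delta|b|\le\delta\,o(\lambda)$. Therefore
$$
|f(x+\lambda\delta v)-f(x)-\lambda\delta p(v)|=\Big|\chi(-\delta)+\int_{-\delta}^0b\Big|\le\delta\,o(\lambda)
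$$
for all small $\delta$. This means that $\limsup_{t\downarrow0}|f_t(x,v)-p(v)|\le o(\lambda)/\lambda$. Let $\lambda\to0$.
\end{proof}

\end{document}
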